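\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{Def}{Definition}
\newtheorem{Rema}{Remark}
\newtheorem{Coro}{Corollary}
\newtheorem{Exam}{Example}
\newtheorem{Propos}{Proposition}
\newtheorem{Lem}{Lemma}
\newenvironment{Pro}{\par{\it Proof:}\;}{\hfill$\blacksquare$\par\vspace{4pt}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\conv}{\mathrm{conv}}
\allowdisplaybreaks[1]

\begin{document}
\title{Spectrahedral Shadows for Parameter-Varying Reachability: Exponential Size Lower Bounds in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a linear parameter-varying system with $h\geq2$ vertex matrices, the polytopic map of spectrahedral shadows represents the convex hull of the $k$-step reachable set with size $\mathcal{O}(h^k)$. We prove that exponential growth is unavoidable, even for one fixed system. For every $h\geq 2$, we give an explicit system with 66 states for which every spectrahedral shadow equal to this convex hull has size $\Omega(h^{k/130})$, whatever its lifted dimension and coefficients. In larger fixed dimensions, the exponent comes arbitrarily close to $k/7$. Order reduction does not remove the obstruction. We give a system with 78 states and four vertex matrices that obeys a linear constraint forever, although no propagation of spectrahedral shadows of size at most $s$ certifies the constraint for more than $\mathcal{O}(\log s)$ steps. We also give a contractive system whose convexified limit set needs size polynomial in $1/\epsilon$ for outer approximation within $\epsilon$. The bounds are unconditional and extend to the degree of hyperbolic lifts.
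\end{abstract}

\section{Introduction}
Set-based state estimation and reachability analysis apply the same set operations at every time step. A set representation is therefore useful only if its size stays manageable under iteration. Wang, Qiu, Yao and Lam \cite{wang2025} proposed \textit{spectrahedral shadows} for these tasks. Compared with constrained zonotopes \cite{scott2016} and ellipsotopes \cite{kousik2023}, one of their additional operations is the \textit{polytopic map}, which handles linear parameter-varying (LPV) systems.

One polytopic map takes polynomial time, but it multiplies the size by the number $h$ of vertex matrices \cite[Proposition 8]{wang2025}. After $k$ steps the size is of order $h^k$, while for a time-invariant system it grows only linearly in $k$. This paper asks whether a better formula, or the less conservative order reduction that \cite{wang2025} names as future work, can avoid the exponential growth. In the worst case, neither can.

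\subsection{Existing Lower Bounds}
The difficulty is that the system, and hence the dimension, stays fixed while $k$ grows. Three kinds of lower bounds for spectrahedral shadows are relevant.

The first kind uses the algebraic degree or the number of vertices \cite{fawzi2018,bhardwaj2026}. The bound in \cite{fawzi2018} is the square root of the logarithm of a degree, which gives at most order $\sqrt{k}$ here. Vertex counts of reachable sets are studied in \cite{wu2020}. They alone cannot give more than order $k$, because a polygon with $2^k$ vertices may have a lift with $\mathcal{O}(k)$ inequalities \cite{bogomolov2015}.

The second kind uses counting. Some polygons with $p$ vertices need size $\Omega(p^{1/4})$ \cite{briet2015,averkov2018}. However, the hard polygon is an unspecified member of a family with exponentially many members in $p$. This does not locate a hard set among the reachable sets of one system.

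The third kind treats explicit combinatorial polytopes. Superpolynomial bounds were proved in \cite{lee2015}, and exponential bounds were recently obtained in \cite{kothari2026,bounded2026}. In these results the dimension tends to infinity.

In control, \cite{ahmadi2016} showed that several classes of Lyapunov functions for switched systems admit no complexity bound that is uniform over systems of a given dimension. We know of no published lower bound, superpolynomial in $k$, on spectrahedral shadows representing the reachable sets of a fixed system.

\subsection{Overview}
The results are as follows.
\begin{enumerate}
\item Section \ref{sec:signed} proves the main tool. Given points of a small spectrahedral shadow indexed by an integer box of dimension at least 10, the shadow contains an affine combination of them whose weights violate an inequality valid for all integers. The same holds for hyperbolic lifts of small degree.
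\item Section \ref{sec:reach} gives, for all $h\geq2$ and $d\geq10$, an explicit LPV system with $(d+1)(d+2)/2$ states. The convex hull of its $k$-step reachable set needs size $\Omega(h^{\gamma k/d})$, where $\gamma/d=1/130$ for $d=10$ and $\gamma/d\to1/7$ as $d\to\infty$. For a contractive variant, outer approximation of the convexified limit set within $\epsilon$ needs size $\Omega(\epsilon^{-\alpha})$ for some $\alpha>0$.
\item Section \ref{sec:safety} drops every accuracy requirement. For one system and one half-space, any set propagation that certifies safety over $k_f$ steps must use size $2^{\Omega(k_f)}$.
\end{enumerate}

The proof compares real and integer coefficients. For integer $b$ and half-integer $c$, the slab $|b^Ta-c|\leq1/4$ contains no integer point $a$. For a positive fraction of real $(b,c)$ it contains many, and the average of their lifts is feasible. We approximate this average by a polynomial in $(b,c)$. A small linear matrix inequality (LMI) has a determinant of low degree, so the polynomial remains feasible for some integer $b$ and half-integer $c$. This produces a point that should not be in the set.

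Several ingredients are known. The integer inequality is the knapsack inequality of \cite{grigoriev2001,lee2015} with general coefficients, also called a split inequality \cite{burer2014}. Our signed weights play the role of the pseudo-densities in \cite{lee2015}. Lemma \ref{lem:fourier} is a discrete form of the smoothing property of the Radon transform \cite{natterer1986}. Lemma \ref{lem:grid} is a case of Davenport's principle \cite{davenport1951}, and passing from real to integer inputs also occurs in algebraic complexity \cite{yao1991}. None of the lower bounds cited above is used in the proofs.

\section{Preliminaries}

\subsection{Notations}
The space $\mathbb{S}^p$ of symmetric $p\times p$ matrices carries the inner product $\langle X,Y\rangle=\tr(XY)$, and is identified with $\R^{p(p+1)/2}$ when it serves as a state space. The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm, $\mathcal{B}$ is its closed unit ball, and $\oplus$ is the Minkowski sum. Tuples such as $(1,z)$ are column vectors. For a function $\omega$ on $\R$, we write $\|\omega\|_p$ for its $L^p$ norm and $\hat\omega(\theta)=\int\omega(t)e^{-2\pi \mathrm{i}\theta t}dt$.

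Throughout, $d\geq10$ is a fixed integer. The letter $C$ denotes positive constants that depend only on $d$ and may change between occurrences. We put
\begin{equation}\label{eq:exponents}
\gamma=\frac{d^2-10d+5}{7d-5},\qquad \mu=\frac{d^2-4d+3}{7d-5}.
\end{equation}
Direct computation gives $0<\gamma<\mu$ and
\begin{equation}\label{eq:balance}
\begin{aligned}
2\gamma+5(1+\mu)&=d,\\
(d+1)\gamma+4(1+\mu)&=(d-1)\mu .
\end{aligned}
\end{equation}
For $d=10$, we have $\gamma=1/13$ and $\mu=63/65$.

\subsection{Set Representations and Reachable Sets}
\begin{Def}
A \textit{spectrahedral shadow} of \textit{size} $s\geq1$ is a set
\begin{equation}\label{eq:shadow}
\mathcal{S}=\{x\in\R^n:\exists\,y\in\R^m,\ \varLambda(x,y)\succeq0\},
\end{equation}
where $\varLambda:\R^n\times\R^m\to\mathbb{S}^s$ is affine.
\end{Def}

We place no restriction on the lifted dimension $m$, the coefficients or the sparsity. The set need not be closed or bounded.

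An LPV system with vertex matrices $T_1,\dots,T_h$ is
\begin{equation}\label{eq:lpv}
x_{k+1}=A_kx_k,\qquad A_k\in\conv\{T_1,\dots,T_h\}.
\end{equation}
Let $\mathcal{R}_k$ be the set of states reachable at time $k$ from a given point $x_0$, and let $\mathcal{X}_k=\conv(\mathcal{R}_k)$. Expanding the product $A_{k-1}\cdots A_0$ shows that
\begin{equation}\label{eq:hull}
\mathcal{X}_k=\conv\{T_{i_k}\cdots T_{i_1}x_0:1\leq i_1,\dots,i_k\leq h\}.
\end{equation}
For a fixed system with $h\geq2$, the set $\mathcal{X}_k$ thus has a representation of size $\mathcal{O}(h^k)$.

\begin{Rema}
The proof of \cite[Proposition 8]{wang2025} identifies the image under a polytopic map with its convex hull. These sets can differ. For example, the image of $[-1,1]$ under the maps $x\mapsto(\theta x,(1-\theta)x)$, $\theta\in[0,1]$, consists of two triangles meeting at the origin. The set being propagated is therefore $\mathcal{X}_k$, the smallest convex enclosure of $\mathcal{R}_k$. Our bounds measure error from $\mathcal{X}_k$, so they are not caused by nonconvexity.
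\end{Rema}

\subsection{Quadratic Lifting}\label{sec:lifting}
For $z\in\R^p$, let $v(z)=(1,z)(1,z)^T\in\mathbb{S}^{p+1}$. Every polynomial of degree at most two in $z$ is a linear function of $v(z)$. If $g:\R^p\to\R^p$ is affine, there is a matrix $G$ with $G(1,z)=(1,g(z))$. We call the linear map $T(X)=GXG^T$ the \textit{quadratic lifting} of $g$, as in \cite{blondel2005}. It satisfies
\begin{equation}\label{eq:lifting}
T(v(z))=v(g(z)).
\end{equation}

\section{Signed Averages in Spectrahedral Shadows}\label{sec:signed}
For an integer $N\geq1$, define
\begin{equation}\label{eq:parameters}
\mathcal{A}=\{0,\dots,N-1\}^d,\quad M=\lceil N^\mu\rceil,\quad L=dNM .
\end{equation}
The parameter $\xi=(b,c)$ ranges over a box $\mathcal{P}$, which contains a grid $\mathcal{G}$:
\begin{align*}
\mathcal{P}&=[0,M)^d\times[0,L),\\
\mathcal{G}&=\{0,\dots,M-1\}^d\times\{\tfrac12,\tfrac32,\dots,L-\tfrac12\}.
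\end{align*}
We write $\E_a$ for the uniform average over $\mathcal{A}$, and $\E_\xi$ and $\Pr$ for the uniform average and probability on $\mathcal{P}$. Let
$$\ell_\xi(a)=b^Ta-c.$$
Then $|\ell_\xi(a)|\leq L$ for $\xi\in\mathcal{P}$ and $a\in\mathcal{A}$. Moreover,
\begin{equation}\label{eq:split}
\ell_\xi(z)^2\geq\tfrac14,\qquad\forall\,\xi\in\mathcal{G},\ z\in\Z^d .
\end{equation}
By \eqref{eq:balance}, we also have
\begin{equation}\label{eq:Lbound}
L\leq2dN^{1+\mu}\leq2dN^{d/5}.
\end{equation}

\subsection{Smoothing of Slab Averages}
Let $\omega$ be a bounded measurable real function supported in $[-1,1]$, and let $g$ map $\mathcal{A}$ into a Euclidean space. Define
$$(R_\omega g)(\xi)=\E_a\big[\omega(\ell_\xi(a)/L)\,g(a)\big].$$

\begin{Lem}[Fourier estimate]\label{lem:fourier}
For all such $\omega$ and $g$,
\begin{equation}\label{eq:fourier}
\E_\xi\|R_\omega g\|^2\leq\E_a\|g\|^2\int_{\R}|\hat\omega(\theta)|^2\,\nu(\theta)\,d\theta ,
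\end{equation}
where $\nu(\theta)=\min\{1,(1/N+d/|\theta|)^d\}$.
\end{Lem}

\begin{Pro}
Let $\tilde g(\zeta)=\E_a[g(a)e^{2\pi \mathrm{i}a^T\zeta}]$ for $\zeta\in\R^d$. This function is $\Z^d$-periodic. Jensen's inequality and Parseval's identity give
$$\|\tilde g(\zeta)\|^2\leq\E_a\|g\|^2,\qquad\int_{[0,1]^d}\|\tilde g\|^2=N^{-d}\,\E_a\|g\|^2 .$$
Fix $b$ and put $u=c/L$. The function $u\mapsto\E_a[\omega(b^Ta/L-u)g(a)]$ on $\R$ has Fourier transform $\hat\omega(\theta)\tilde g(\theta b/L)$ at $-\theta$. By Plancherel's theorem,
$$\frac1L\int_0^L\|R_\omega g(b,c)\|^2dc\leq\int_\R|\hat\omega(\theta)|^2\|\tilde g(\theta b/L)\|^2d\theta .$$
Now average over $b\in[0,M)^d$. For $\theta\neq0$, the point $\theta b/L$ is uniform in a cube of side $\tau=|\theta|/(dN)$. At most $(\tau+1)^d$ unit cubes cover this cube. Hence the average of $\|\tilde g(\theta b/L)\|^2$ is at most
$$\Big(\frac{\tau+1}{\tau N}\Big)^d\E_a\|g\|^2=\Big(\frac1N+\frac d{|\theta|}\Big)^d\E_a\|g\|^2 .$$
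Together with the pointwise bound on $\tilde g$, this gives \eqref{eq:fourier}.
\end{Pro}

We use two kernels. The first is
$$D(t)=\begin{cases}2L,&|t|\leq1/(4L),\\0,&\text{otherwise,}\end{cases}$$
which selects the slab $|\ell_\xi(a)|\leq1/4$. For an integer $q\geq1$, the second kernel $K$ is the orthogonal projection of $D$ in $L^2[-1,1]$ onto the polynomials of degree less than $q$, extended by zero outside $[-1,1]$. On $\mathcal{P}$, the function $R_Kg$ is a polynomial in $\xi$ of degree less than $q$. The next lemma shows that it approximates $R_Dg$ for every $g$.

\begin{Lem}[Polynomial approximation]\label{lem:kernel}
Let $\vartheta=LN^{-d}+q^{1-d}$. For every map $g$ from $\mathcal{A}$ into a Euclidean space,
\begin{align}
\E_\xi\|R_Dg\|^2&\leq C\,\E_a\|g\|^2,\label{eq:second}\\
\E_\xi\|R_Dg-R_Kg\|^2&\leq C\vartheta\,\E_a\|g\|^2.\label{eq:error}
\end{align}
\end{Lem}

The proof evaluates the integral in \eqref{eq:fourier} and is given in Appendix \ref{app:kernel}.

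\subsection{From Real to Integer Parameters}
\begin{Lem}[Grid sampling, cf.\ \cite{davenport1951}]\label{lem:grid}
Suppose that a Borel set $\varGamma\subseteq\mathcal{P}$ meets every axis-parallel line in a union of at most $J$ intervals. If $\Pr(\varGamma)>(d+1)J/M$, then $\varGamma\cap\mathcal{G}\neq\emptyset$.
\end{Lem}

\begin{Pro}
The number of integers in a bounded interval differs from its length by at most one, and the same holds for half-integers. Replace the uniform distribution on $\mathcal{P}$ by that on $\mathcal{G}$, one coordinate at a time. Since $L\geq M$, Fubini's theorem shows that each replacement changes the measure of $\varGamma$ by at most $J/M$. After all $d+1$ replacements, the measure is still positive.
\end{Pro}

\subsection{Existence of Signed Averages}
By \eqref{eq:split}, no nonnegative weights can satisfy the second condition in \eqref{eq:signed} below. A small LMI nevertheless accepts weights that do.

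\begin{Propos}[Signed average]\label{prop:signed}
There is a constant $\kappa\in(0,1)$, depending only on $d\geq10$, with the following property. Let $\mathcal{S}$ be a spectrahedral shadow of size $s\leq\kappa N^\gamma$ in any dimension, and let $x:\mathcal{A}\to\mathcal{S}$ be any map. Then there are $\xi\in\mathcal{G}$ and real weights $w_a$, $a\in\mathcal{A}$, with $\sum_aw_a=1$ and
\begin{equation}\label{eq:signed}
\sum_aw_a\,x(a)\in\mathcal{S},\qquad\sum_aw_a\,\ell_\xi(a)^2<\frac18 .
\end{equation}
\end{Propos}

\begin{Pro}
\textit{Normalization:} Write $\mathcal{S}$ as in \eqref{eq:shadow}. For each $a$, choose $y(a)$ such that
$$F_0(a)=\mathrm{diag}\big(\varLambda(x(a),y(a)),\,1\big)\succeq0 .$$
Factor $\E_aF_0=UU^T$, where $U$ has full column rank $r$ and $1\leq r\leq s+1\leq2s$. The range of each $F_0(a)$ lies in that of $U$. Thus
$$F_0(a)=UF(a)U^T,\qquad F(a)\succeq0,\qquad\E_aF=I_r$$
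for suitable $F(a)\in\mathbb{S}^r$. Let $\chi(a)=1$ if $\tr F(a)\leq2r$, and $\chi(a)=0$ otherwise. Markov's inequality gives $\E_a\chi\geq1/2$. Also $\|\chi(a)F(a)\|\leq2r$ for all $a$.

\textit{Polynomial weights:} Put $\eta=(16L)^{-2}$. For an integer $q\geq1$ to be chosen, define
\begin{align*}
\phi_\xi(a)&=K(\ell_\xi(a)/L)\chi(a)+\eta,\\
W(\xi)&=\E_a[\phi_\xi(a)F(a)]=R_K(\chi F)(\xi)+\eta I_r,\\
f(\xi)&=\E_a\big[\phi_\xi(a)(\ell_\xi(a)^2-\tfrac18)\big],\\
\varGamma&=\{\xi\in\mathcal{P}:W(\xi)\succ0,\ f(\xi)<0\}.
\end{align*}
It suffices to find $\xi\in\varGamma\cap\mathcal{G}$. Indeed, for such $\xi$,
$$\E_a[\phi_\xi(a)F_0(a)]=UW(\xi)U^T\succeq0 .$$
The last diagonal entry of this matrix is $\E_a\phi_\xi$. It is positive, because $W(\xi)\succ0$ and the last row of $U$ is nonzero. Set $w_a=\phi_\xi(a)/\sum_{a'}\phi_\xi(a')$. Since $\varLambda$ is affine, the vector $\sum_aw_ay(a)$ certifies $\sum_aw_ax(a)\in\mathcal{S}$. The inequality in \eqref{eq:signed} follows from $f(\xi)<0$.

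\textit{Real parameters:} Let $W_D$ and $f_D$ be defined like $W$ and $f$, with $D$ in place of $K$. Put $\sigma=R_D\chi\geq0$. We have $D\geq0$, and $\ell_\xi(a)^2\leq1/16$ wherever $D(\ell_\xi(a)/L)\neq0$. Therefore
\begin{equation}\label{eq:ideal}
W_D\succeq\eta I_r,\qquad f_D\leq-\frac{\sigma}{16}+\eta L^2=-\frac\sigma{16}+\frac1{256}.
\end{equation}
For fixed $a$ and $b$, we have $b^Ta/L\in[0,1]$, so the average of $D(\ell_\xi(a)/L)$ over $c$ is at least $1/2$. Thus $\E_\xi\sigma\geq1/4$, while $\E_\xi\sigma^2\leq C$ by \eqref{eq:second}. The Paley--Zygmund inequality gives
\begin{equation}\label{eq:pz}
\Pr(\sigma\geq\tfrac18)\geq\frac{(\E_\xi\sigma)^2}{4\,\E_\xi\sigma^2}\geq p_0 ,
\end{equation}
where $p_0>0$ depends only on $d$. By \eqref{eq:ideal}, a parameter $\xi$ lies in $\varGamma$ whenever
\begin{equation}\label{eq:three}
\sigma\geq\tfrac18,\qquad\|W-W_D\|<\eta,\qquad|f-f_D|<\tfrac1{256}.
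\end{equation}

Applying \eqref{eq:error} to $\chi F$ gives $\E_\xi\|W-W_D\|^2\leq C\vartheta r^2$. To treat $f$, write $\ell_\xi(a)^2-\frac18=\langle\varTheta_\xi,v(a/N)\rangle$ with
$$\varTheta_\xi=(-c,Nb)(-c,Nb)^T-\tfrac18v(0).$$
Here $\|\varTheta_\xi\|\leq2L^2$ and $\|v(a/N)\|\leq d+1$. Applying \eqref{eq:error} to $a\mapsto\chi(a)v(a/N)$, followed by the Cauchy--Schwarz inequality, gives $\E_\xi|f-f_D|^2\leq C\vartheta L^4$. Markov's inequality, \eqref{eq:pz} and \eqref{eq:three} now imply
\begin{equation}\label{eq:measure}
\Pr(\varGamma)\geq p_0-C\vartheta r^2L^4 .
\end{equation}

\textit{Choice of the degree:} Let
$$\kappa_1=\frac{p_0}{12(d+1)},\qquad q=\Big\lfloor\frac{\kappa_1M}{r}\Big\rfloor,$$
and require $\kappa\leq\kappa_1/2$. Then $r\leq2\kappa N^\gamma\leq\kappa_1M$, so $q\geq1$ and $q\geq\kappa_1M/(2r)$. By \eqref{eq:Lbound} and the two identities in \eqref{eq:balance},
\begin{align*}
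\vartheta r^2L^4&\leq r^2L^5N^{-d}+Cr^{d+1}L^4M^{1-d}\\
&\leq C(\kappa^2+\kappa^{d+1}).
\end{align*}
Fix $\kappa$ so small that \eqref{eq:measure} gives $\Pr(\varGamma)\geq p_0/2$.

\textit{Integer parameters:} On $\mathcal{P}$, the function $f\cdot\det W$ is a polynomial of degree at most $(q+1)+r(q-1)\leq3rq-1$. Consider the intersection of any axis-parallel line with $\mathcal{P}$. If the polynomial vanishes identically there, the line misses $\varGamma$. Otherwise, its zeros lie outside $\varGamma$ and cut the segment into at most $3rq$ intervals. On each interval, the sign of $f$ and the inertia of $W$ are constant. Hence $\varGamma$ meets the line in at most $J=3rq$ intervals. Since
$$(d+1)J/M\leq3(d+1)\kappa_1=p_0/4<\Pr(\varGamma),$$
Lemma \ref{lem:grid} provides $\xi\in\varGamma\cap\mathcal{G}$.
\end{Pro}

\begin{Rema}
Affine combinations preserve linear equations on $(x,y)$, so such equations need not be counted in $s$. In particular, all our bounds apply with $s=2n_g$ to constrained zonotopes and 2-norm ellipsotopes with $n_g$ generators, regardless of the number of equality constraints.
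\end{Rema}

\subsection{Extension to Hyperbolic Lifts}
A homogeneous polynomial $p$ is \textit{hyperbolic} with respect to $e_0$ if $p(e_0)\neq0$ and $t\mapsto p(te_0-Y)$ has only real roots for every $Y$. These roots are the eigenvalues of $Y$. The closed hyperbolicity cone $\mathcal{K}$ consists of the points with nonnegative eigenvalues. It is convex, and any interior point can replace $e_0$ without changing the cone \cite{garding1959}.

A \textit{hyperbolic lift of degree $s$} is a description $\{x:\exists\,y,\ \varLambda(x,y)\in\mathcal{K}\}$ with $\varLambda$ affine and $\deg p=s\geq1$. Taking $p=\det$ recovers \eqref{eq:shadow}. According to the recent preprint \cite{openai2026}, some hyperbolicity cones are not spectrahedral shadows of any size.

\begin{Propos}[Hyperbolic lifts]\label{prop:hyperbolic}
Proposition \ref{prop:signed} also holds for every set $\mathcal{S}$ with a hyperbolic lift of degree $s\leq\kappa N^\gamma$, in any number of variables.
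\end{Propos}

\begin{Pro}
Let $Y(a)=\varLambda(x(a),y(a))\in\mathcal{K}$ and $F(a)=(Y(a),1)$. The polynomial $p'(Y,\tau)=\tau p(Y)$ has degree $r=s+1$ and hyperbolicity cone $\mathcal{K}'=\mathcal{K}\times[0,\infty)$. For $\delta>0$, take eigenvalues with respect to the interior point $e=\E_aF+(\delta e_0,0)$.

By Newton's identities, the sum $\tr$ of the eigenvalues is linear, and the sum $\|\cdot\|^2$ of their squares is a positive semidefinite quadratic form. Lemma \ref{lem:kernel} applies to this seminorm after factoring out its kernel. We have $\E_a\tr F\leq\tr\, e=r$ and $\|F(a)\|\leq\tr F(a)$. Moreover, $\eta e+Z$ is interior to $\mathcal{K}'$ whenever $\|Z\|<\eta$.

Hence the preceding proof applies with $e$, $p'$ and $\mathcal{K}'$ in place of $I_r$, $\det$ and the positive semidefinite cone. It gives $\xi\in\mathcal{G}$ such that $f(\xi)<0$ and $\E_a[\phi_\xi F]+\eta(\delta e_0,0)$ is interior to $\mathcal{K}'$. The last coordinate shows that $\E_a\phi_\xi>0$. There are finitely many pairs $(\chi,\xi)$, so one function $\phi_\xi$ occurs along a sequence $\delta\to0$. Since $\mathcal{K}$ is closed, $\E_a[\phi_\xi Y]\in\mathcal{K}$. Normalizing $\phi_\xi$ gives \eqref{eq:signed}.
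\end{Pro}

The lower bounds below use the representation of $\mathcal{S}$ only through Proposition \ref{prop:signed}. They therefore hold for the degree of hyperbolic lifts as well.

\section{Reachable Sets of Parameter-Varying Systems}\label{sec:reach}
For $h\geq2$, consider the affine maps on $\R^d$
\begin{equation}\label{eq:shift}
g_i(z)=(z_2,\dots,z_d,\ hz_1+i-1),\qquad1\leq i\leq h .
\end{equation}
Let $T_i$ be the quadratic lifting of $g_i$, and let $x_0=v(0)$. This defines a system \eqref{eq:lpv} on $\mathbb{S}^{d+1}$, which has $n=(d+1)(d+2)/2$ states. When the entries of the state matrix are used as coordinates, each $T_i$ has nonnegative integer entries.

\subsection{Finite Horizon}
\begin{Propos}[Iterated polytopic map]\label{prop:reach}
Let $d\geq10$, $h\geq2$, $k\geq0$ and $\epsilon_k=h^{-2k/5}/(64d^2)$. For the system above, every spectrahedral shadow $\mathcal{S}$ with
$$\mathcal{R}_k\subseteq\mathcal{S}\subseteq\mathcal{X}_k\oplus\epsilon_k\mathcal{B}$$
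has size
\begin{equation}\label{eq:main}
s>\kappa\,h^{\gamma\lfloor k/d\rfloor}.
\end{equation}
In particular, \eqref{eq:main} holds for every exact representation of $\mathcal{X}_k$.
\end{Propos}

\begin{Pro}
Put $j=\lfloor k/d\rfloor$ and $N=h^j$. The map $g_1$ fixes the origin, and we apply it during the first $k-dj$ steps. Each subsequent round of $d$ steps appends one freely chosen base-$h$ digit to every coordinate. After $j$ rounds, any $a\in\mathcal{A}$ can be reached. By \eqref{eq:lifting}, $v(a)\in\mathcal{R}_k$ for all $a\in\mathcal{A}$.

Let $\mathcal{C}$ be the closed convex cone generated by $\{v(z):z\in\Z^d\}$. The maps $g_i$ preserve $\Z^d$, so each $T_i$ preserves $\mathcal{C}$, and $\mathcal{X}_k\subseteq\mathcal{C}$. For $\xi=(b,c)\in\mathcal{G}$, put
$$\varPhi_\xi=(-c,b)(-c,b)^T-\tfrac14v(0).$$
Then $\|\varPhi_\xi\|\leq2L^2$ and $\langle\varPhi_\xi,v(z)\rangle=\ell_\xi(z)^2-\frac14$. By \eqref{eq:split}, this functional is nonnegative on $\mathcal{C}$.

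Suppose that $s\leq\kappa N^\gamma$. Proposition \ref{prop:signed} with $x(a)=v(a)$ gives $X\in\mathcal{S}$ and $\xi\in\mathcal{G}$ with $\langle\varPhi_\xi,X\rangle<-1/8$. By \eqref{eq:Lbound}, $L\leq2dh^{k/5}$. Thus
\begin{equation}\label{eq:distance}
\mathrm{dist}(X,\mathcal{C})>\frac1{16L^2}\geq\epsilon_k ,
\end{equation}
which contradicts $\mathcal{S}\subseteq\mathcal{X}_k\oplus\epsilon_k\mathcal{B}$.
\end{Pro}

\begin{Exam}
Take $d=10$ and $h=2$. The system has 66 states and one scalar uncertain parameter. The smallest size of a spectrahedral shadow equal to $\mathcal{X}_k$ lies between $\Omega(2^{k/130})$ and $\mathcal{O}(2^k)$. More generally, $\gamma/d\to1/7$ by \eqref{eq:exponents}. For every $\beta<1/7$, there is thus a fixed dimension in which size $\Omega(h^{\beta k})$ is necessary for each fixed $h\geq2$.
\end{Exam}

\begin{Rema}
For exact representations, neither instability nor large uncertainty is responsible for the growth. Multiplying all $T_i$ by a small positive number only rescales $\mathcal{X}_k$. Replacing $i-1$ by $\delta(i-1)$ in \eqref{eq:shift} changes $\mathcal{X}_k$ by an invertible linear map, and makes the vertex matrices arbitrarily close as $\delta\downarrow0$. Some lower limit on $d$ is needed, however. For $d=1$ and $h=2$, the set $\mathcal{X}_k$ is the cyclic polygon $\conv\{(a,a^2):a=0,\dots,2^k-1\}$, which has a lift of size $\mathcal{O}(k)$ \cite{bogomolov2015}.
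\end{Rema}

\subsection{Infinite Horizon}
We next obtain one fixed compact set that is hard to approximate. Choose $\lambda\in(0,1)$ such that every $\lambda T_i$ has operator norm at most $1/2$. Consider
\begin{equation}\label{eq:stable}
x_{k+1}=\lambda A_kx_k+u_k\,v(0),\qquad x_0=0,
\end{equation}
where $A_k\in\conv\{T_1,\dots,T_h\}$ and $u_k\in[0,1]$. Let $\mathcal{X}_\infty\subseteq2\mathcal{B}$ be the closed convex hull of all reachable states.

\begin{Propos}[Limit set]\label{prop:limit}
Fix $d\geq10$, $h\geq2$ and $\lambda$ as above. There are $\alpha,\kappa'>0$ such that, for $0<\epsilon\leq1/(64d^2)$, every spectrahedral shadow $\mathcal{S}$ with $\mathcal{X}_\infty\subseteq\mathcal{S}\subseteq\mathcal{X}_\infty\oplus\epsilon\mathcal{B}$ has size at least $\kappa'\epsilon^{-\alpha}$.
\end{Propos}

\begin{Pro}
Put $\rho=(\lambda h^{-2/5})^d<1$. Let $j\geq0$ be the largest integer with $64d^2\epsilon\leq\rho^j$, and set $k=dj$ and $N=h^j$. Then $\epsilon\leq\lambda^k\epsilon_k$.

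The input $u_0=1$, $u_1=\dots=u_k=0$ shows that $\lambda^kv(a)\in\mathcal{X}_\infty$ for all $a\in\mathcal{A}$. Also $\mathcal{X}_\infty\subseteq\mathcal{C}$. Suppose that $s\leq\kappa N^\gamma$, and apply Proposition \ref{prop:signed} to $x(a)=\lambda^kv(a)$. As in \eqref{eq:distance}, we obtain a point of $\mathcal{S}$ at distance greater than $\lambda^k\epsilon_k$ from the cone $\mathcal{C}$, a contradiction. Hence $s>\kappa h^{\gamma j}$. Since $\rho^{j+1}<64d^2\epsilon$, the claim follows with $\alpha=\gamma\log h/\log(1/\rho)$.
\end{Pro}

\begin{Rema}
Polyhedral approximation attains accuracy $\epsilon$ with size $\mathcal{O}(\epsilon^{-(n-1)/2})$ \cite{dudley1974}, so the optimal size for \eqref{eq:stable} lies between two positive powers of $1/\epsilon$. If $A_k$ is a single known matrix, the sum of the first $k$ input segments and the ball $2^{1-k}\mathcal{B}$ encloses the limit set within $2^{1-k}$. Size $\mathcal{O}(\log(1/\epsilon))$ then suffices. Parameter variation therefore changes the dependence on accuracy from logarithmic to polynomial.
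\end{Rema}

\section{Safety Verification with Order Reduction}\label{sec:safety}
To verify a constraint, an algorithm need not approximate the reachable set well in every direction. It may enlarge its sets freely, as long as they stay safe. The following definition allows any such order reduction, including one that knows the constraint and the horizon in advance.

\begin{Def}
A \textit{certificate of horizon $k_f$} for the system \eqref{eq:lpv} and a safe set $\mathcal{H}$ is a sequence of spectrahedral shadows $\mathcal{S}_0,\dots,\mathcal{S}_{k_f}\subseteq\mathcal{H}$ such that $x_0\in\mathcal{S}_0$ and $T_i(\mathcal{S}_k)\subseteq\mathcal{S}_{k+1}$ for all $i$ and all $k<k_f$.
\end{Def}

Take $d=10$ and consider four affine maps of $(z,u)\in\R^{10}\times\R$:
\begin{align*}
g_1(z,u)&=\big((z_2,\dots,z_{10},2z_1),\ u\big),\\
g_2(z,u)&=\big((z_2,\dots,z_{10},2z_1+1),\ u\big),\\
g_3(z,u)&=\big((z_2,\dots,z_{10},2z_1),\ u+z_1\big),\\
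g_4(z,u)&=\big((-1,0,\dots,0),\ u\big).
\end{align*}
Their quadratic liftings $T_1,\dots,T_4$ act on $\mathbb{S}^{12}$, which has dimension 78. Let $x_0=v(0,0)$. Let $\psi$ be the linear functional with
$$\psi(v(z,u))=(u-\tfrac12)^2-\tfrac18,$$
and let the safe set be the half-space $\mathcal{H}=\{X:\psi(X)\geq0\}$.

\begin{Propos}[Size of certificates]\label{prop:safety}
Every reachable state of this system satisfies $\psi\geq1/8$. However, in every certificate of horizon $k_f\geq4k+41$, the size of $\mathcal{S}_k$ exceeds $\kappa\,2^{\lfloor k/10\rfloor/13}$.
\end{Propos}

\begin{Pro}
The four maps preserve $\Z^{11}$, and $(u-\frac12)^2\geq\frac14$ for integer $u$. The first claim follows from \eqref{eq:hull}.

Put $j=\lfloor k/10\rfloor$ and $N=2^j$. Using $g_1$ and $g_2$ as in the proof of Proposition \ref{prop:reach}, we get $v(a,0)\in\mathcal{S}_k$ for all $a\in\mathcal{A}$. Suppose that $\mathcal{S}_k$ has size at most $\kappa N^{1/13}$. Proposition \ref{prop:signed} gives $\xi=(b,c)\in\mathcal{G}$ and weights of sum one with
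$$X=\sum_aw_av(a,0)\in\mathcal{S}_k,\qquad\sum_aw_a\ell_\xi(a)^2<\tfrac18 .$$
We construct a switching sequence that drives $X$ out of $\mathcal{H}$.

Since $\mu<1$, we have $M\leq N$. Thus $0\leq b_l<2^j$ for each $l$, and $c'=c-\frac12$ is an integer with $0\leq c'<10N^2<2^{2j+4}$.

Start from $(a,0)$ and perform $j$ rounds of ten steps. In step $l\in\{1,\dots,10\}$ of round $i\in\{0,\dots,j-1\}$, apply $g_3$ if the binary digit of $b_l$ of weight $2^i$ is one, and apply $g_1$ otherwise. Just before this step, the first coordinate is $2^ia_l$. After the $j$ rounds, we therefore have $u=b^Ta$.

Next apply $g_4$. Then repeat the procedure for $2j+4$ rounds, with $(c',0,\dots,0)$ in place of $b$. The result has $u=b^Ta-c'$, that is, $u-\frac12=\ell_\xi(a)$.

The sequence depends on $\xi$ but not on $a$, and its length is $30j+41\leq3k+41$. Let $T$ be the corresponding product of vertex matrices. The certificate gives $T(X)\in\mathcal{S}_{k+30j+41}\subseteq\mathcal{H}$. By linearity and \eqref{eq:lifting}, however,
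$$\psi(T(X))=\sum_aw_a\big(\ell_\xi(a)^2-\tfrac18\big)<0,$$
a contradiction.
\end{Pro}

\begin{Coro}
For this system, a certificate whose sets all have size at most $s$ has horizon $k_f\leq520\log_2s+C$. In particular, no spectrahedral shadow that contains $x_0$ and lies in $\mathcal{H}$ is invariant under $T_1,\dots,T_4$.
\end{Coro}

\begin{Pro}
For $k_f\geq41$, apply Proposition \ref{prop:safety} with $k=\lfloor(k_f-41)/4\rfloor$ and take logarithms. An invariant spectrahedral shadow would give certificates of constant size for every horizon.
\end{Pro}

Since $\mathcal{H}$ is a cone, the size bounds of this section persist when the vertex matrices are multiplied by a common positive factor. The system can therefore be made contractive while remaining safe.

\section{Conclusion}
For an explicit fixed LPV system, the exponential growth caused by the polytopic map is a property of the reachable sets themselves. No exact representation by spectrahedral shadows avoids it. For a second system, no order reduction avoids it without losing the ability to certify a linear constraint. These are worst-case statements, and they do not exclude good performance on particular systems or at moderate accuracy. Two gaps remain. Our lower bound approaches $h^{k/7}$ while the upper bound is $\mathcal{O}(h^k)$, and we do not know the smallest state dimension in which exponential size is necessary.

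\appendices
\section{Proof of Lemma \ref{lem:kernel}}\label{app:kernel}
We use $\|D\|_1=1$, which gives $|\hat D|\leq1$, together with $\|D\|_2^2=2L$ and
\begin{equation}\label{eq:nu}
\nu(\theta)\leq C(N^{-d}+|\theta|^{-d}).
\end{equation}
Apply $\nu\leq1$ for $|\theta|\leq1$ and \eqref{eq:nu} elsewhere. Then $\int|\hat D|^2\nu\leq C(1+LN^{-d})\leq C$ by \eqref{eq:Lbound}. Lemma \ref{lem:fourier} gives \eqref{eq:second}.

For \eqref{eq:error}, let $P_j$ be the Legendre polynomials. Bernstein's inequality \cite[Theorem 7.3.3]{szego1975} states that
$$(1-t^2)^{1/4}|P_j(t)|\leq\sqrt{2/(\pi j)},\qquad j\geq1,\ |t|\leq1 .$$
The density $D$ is supported in $[-\frac14,\frac14]$, so
$$\|K\|_2^2=\sum_{j=0}^{q-1}(j+\tfrac12)\Big(\int DP_j\Big)^2\leq Cq .$$
Put $\omega=D-K$. Then $\|\omega\|_2^2\leq2L$ and $\|\omega\|_1\leq1+\sqrt2\|K\|_2\leq C\sqrt q$. Moreover, $\omega$ is orthogonal to all polynomials of degree less than $q$. For $|\theta|\leq q/40$, Taylor's theorem applied to $e^{-2\pi\mathrm{i}\theta t}$ gives
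$$|\hat\omega(\theta)|\leq\|\omega\|_1\frac{(2\pi|\theta|)^q}{q!}\leq\|\omega\|_1\Big(\frac{2\pi e}{40}\Big)^q\leq C\sqrt q\,2^{-q}.$$
These frequencies contribute at most $Cq^24^{-q}\leq Cq^{1-d}$ to $\int|\hat\omega|^2\nu$.

For the other frequencies, use \eqref{eq:nu} and $|\hat\omega|^2\leq2+2|\hat K|^2$. Their contribution is at most
\begin{align*}
&CN^{-d}\|\omega\|_2^2+C\int_{|\theta|>q/40}\frac{1+|\hat K(\theta)|^2}{|\theta|^d}\,d\theta\\
&\qquad\leq CLN^{-d}+Cq^{1-d}+Cq^{-d}\|K\|_2^2\leq C\vartheta .
\end{align*}
Lemma \ref{lem:fourier} applied to $\omega$ proves \eqref{eq:error}.\hfill$\blacksquare$

\end{document}
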